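# Time-based versus Budget-based Batches: Near-Tight Regret Bounds for Budgeted Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted multi-armed bandits with variable costs: there are $K$ arms, a large budget $B>K$, and mean costs of at least $\lambda\le 1/8$. Xu and Xu (JAIR, 2025) argue that regret should be analyzed through budget rather than time, and they improve both the dependence on $\lambda$ and the running time of an earlier algorithm. We determine how far the dependence on $\lambda$ can be improved by policies that act in only $M$ batches. A *time-based* batch prescribes pulls, and a *budget-based* batch prescribes amounts to spend. For both kinds we find the optimal gap-dependent and worst-case regret, with upper and lower bounds each within $O(\ln^2B)$ of an explicit formula, uniformly in $K$, $M$ and $\lambda$.

The two kinds differ sharply. For $B\ge K^2$ and $K\ge27$, near-minimax regret takes $\Theta(\ln\ln B)$ budget-based batches but $\Theta(\ln\ln B+\ln(1/\lambda)/\ln B)$ time-based ones. If $\lambda\le B^{-8M-3}$, no time-based policy guarantees more than a $13/K$ fraction of the optimal reward, which is the order obtained by guessing one arm. Allowing it to interrupt $I$ batches raises this bound only to $13(I+1)/K$.

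## 1. Introduction

Budgeted bandits model learning problems in which every trial has a price, such as bidding for advertisements or hiring crowd workers (Tran-Thanh et al., 2012; Ding et al., 2013). Xu and Xu (2025) compare two ways of accounting for regret in these problems, one by rounds and one by money. With the second, they obtain a leading term of $O(K\ln B/(d\lambda^3))$ when all non-optimal arms have a small density gap $d$. Their experiments also show a shorter running time, and they ask what can be done when $\lambda$ is unknown.

For Xu and Xu, time and budget are two ways to analyze a policy that is updated after every pull. We show that the distinction becomes a separation between policies once updates are limited. An advertiser who revises a campaign daily can order either a number of impressions per ad or a spend per ad. If charges are rare, the first kind of order can require many more revisions.

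**Budgeted MAB with Variable Costs** (BMAB-VC). There are $K\ge2$ arms and an integer budget $B>K$. A pull of arm $j$ yields a cost and a reward in $[0,1]$, with unknown means $c_j\ge\lambda$ and $v_j$. They are independent of each other and i.i.d. over pulls. The process stops in the first round $\tau$ at which the total cost exceeds $B$, and that pull earns nothing. OPT is the largest expected reward of an unrestricted policy that knows the distributions. The regret of ALG is $R=\mathrm{OPT}-\mathbb E[\mathrm{ALG}]$.

**Time-based Batches.** The policy acts in at most $M$ batches. At the start of each, it uses all past observations and private randomness to write a list of arms, with repetitions allowed. The arms are pulled in order until the list or the process ends. The last list is infinite. This is the usual model of batches with adaptively chosen sizes (Gao et al., 2019).

**Budget-based Batches.** The model is the same, except that a list consists of instructions $(j,y)$ with $y>0$. Such an instruction pulls arm $j$ until these pulls have cost at least $y$ in total.

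**Interruptible Batches.** These are time-based batches in which the policy sees each outcome immediately and may abandon its current list, thereby starting the next batch. In particular, it can end a batch when total spending reaches a cap.

Throughout, $\lambda\le1/8$ is known to the policy unless we say otherwise, and $B$ exceeds a universal constant. Table 1 collects the notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\rho_j=v_j/c_j$ | Density of arm $j$ |
| $\rho_*,\ c_*$ | Largest density, and the mean cost of an arm attaining it |
| $d_j=\rho_*-\rho_j$ | Density gap of arm $j$ |
| $d$ | Smallest positive density gap |
| $b=B/K$ | Budget per arm |
| $\Lambda=\ln(1/\lambda)/\ln B$ | Number of cost scales in base $B$ |
| $p\in[0,1],\ \theta=(1+p)/2$ | Gap exponent and the associated growth exponent |

## 2. Main Techniques

Let $S_j$ be the total cost of the pulls of arm $j$ up to and including round $\tau$, and put $G=\sum_jd_j\mathbb E[S_j]$. A *unit instance* has Bernoulli costs and all rewards equal to $1$. The first claim below is the budget-based decomposition of Xia et al. (2015) and Xu and Xu (2025). The second lets us use it for lower bounds.

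**Lemma 1.** *Every policy that runs until round $\tau$ satisfies $R\le G+2\rho_*$. On a unit instance, $R=G$ and $\mathrm{OPT}=(B+1)/c_*-1$.*

*Proof.* Optional stopping gives $\mathbb E[\tau]\le(B+1)/\lambda$. Let $V_\tau$ be the forfeited last reward. By Wald's identity,
$$\mathbb E[\mathrm{ALG}]=\rho_*\,\mathbb E\Big[\sum_jS_j\Big]-G-\mathbb E[V_\tau].$$
Here $B<\sum_jS_j\le B+1$, and independence gives $0\le\mathbb E[V_\tau]\le\max_jv_j\le\rho_*$. This proves $\mathrm{OPT}\le(B+1)\rho_*$ and the first claim. On a unit instance, $\sum_jS_j=B+1$ and $V_\tau=1$, while always pulling the best arm gives $G=0$. □

**The Classical Obstacle: Needles.** A *needle* is an arm slightly better than the rest. After spending $t\ge1$ per arm, a policy may still have missed a needle with relative advantage $t^{-1/2}$. If it can afford to waste $r$ units of budget per arm, its next batch can spend only about $r\sqrt t$ per arm. This is the recursion of Perchet et al. (2016) and Gao et al. (2019).

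**A Second Obstacle: Traps.** An arm that has cost nothing in $n$ pulls may still have mean cost about $1/n$. We call such an arm a *trap*. A time-based policy can therefore multiply its pull counts by only about $r$ per batch until it sees costs. The needle recursion starts only after this phase. A budget-based batch avoids the phase altogether.

The number of batches can be far larger than any function of $B$, so our lower bound cannot afford to lose a power of $M$. We avoid such a loss by giving the traps independent log-uniform scales.

## 3. Main Contributions

Fix $p\in[0,1]$. A policy *has factor $r$* if
$$R\le\frac{rK}{\lambda\,(\lambda d)^p}\tag{1}$$
on every instance that has a non-optimal arm. On the remaining instances, Lemma 1 gives $R\le2\rho_*$. For $p=1$, (1) is the gap-dependent bound $rK/(d\lambda^2)$. For $p=0$, it is the worst-case bound $rK/\lambda$.

Given $\mu\in(0,1]$ and $r\ge1$, define
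$$t_0=\mu,\qquad t_k=r\min\{t_{k-1},\,t_{k-1}^{\theta}\}.\tag{2}$$
Let $\Phi_M(\mu)$ be the smaller of $b$ and the least $r\ge1$ for which $t_M\ge b$. Below, $C_0$ is a universal constant.

### 3.1 Regret Bounds for Time-based and Budget-based Batches

**Theorem 1.** *The infimum of the factors of time-based $M$-batch policies lies between $\Phi_M(\lambda)/(C_0\ln^2B)$ and $C_0\Phi_M(\lambda)\ln^2B$.*

**Theorem 2.** *The infimum of the factors of budget-based $M$-batch policies lies between $\Phi_M(1)/(C_0\ln^2B)$ and $C_0\Phi_M(1)\ln^2B$. The upper bound is attained without knowing $\lambda$.*

**Lemma 2.** *For $p=1$, we have $\Phi_M(\mu)=\min\{b,(b/\mu)^{1/M}\}$. For $p=0$,*
$$\Phi_M(\mu)=\min\Big\{b,\ \max_{0\le i\le M}\big(b^{2^i}/\mu\big)^{1/(2^{i+1}-2+M-i)}\Big\},\qquad \Phi_M(1)=b^{1/(2-2^{1-M})}.$$

*Proof.* For $p=1$, we have $t_M=\mu r^M$. For $p=0$, each step of (2) takes the smaller of two increasing maps. Applying $M-i$ linear steps and then $i$ square-root steps therefore gives
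$$t_M\le r^{2-2^{1-i}}(\mu r^{M-i})^{2^{-i}}.$$
Equality holds for some $i$, because the sequence stays at least $1$ once it reaches $1$. If $\mu=1$, it holds for $i=M$. Solving for $r$ gives the formulas. □

**Comparison with the Work of Xu and Xu (2025).** For unrestricted policies, variance-sensitive bounds already reduce their $\lambda^{-3}$ to $\lambda^{-2}$, up to logarithms (Cayci et al., 2020). We do not claim that improvement. Our theorems show how much of it survives limited updating. Up to powers of $\ln B$, the optimal bounds are as follows.

| Guarantee | Time-based | Budget-based |
|---|---|---|
| Gap-dependent, $M$ batches, $\lambda\ge b^{1-M}$ | $K\,b^{1/M}d^{-1}\lambda^{-2-1/M}$ | $K\,b^{1/M}d^{-1}\lambda^{-2}$ |
| Worst case, two batches, $\lambda\ge1/b$ | $K^{1/3}B^{2/3}\lambda^{-4/3}$ | $K^{1/3}B^{2/3}\lambda^{-1}$ |

In particular, $\lceil\ln B\rceil$ budget-based batches give regret $O(K\ln^2B/(d\lambda^2))$ with $\lambda$ unknown.

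### 3.2 When Time-based Batches Cannot Learn

**Theorem 3.** *Let $\lambda\le B^{-8M-3}$. Consider an interruptible $M$-batch policy that abandons at most $I$ lists, so that $I=0$ covers time-based policies. On some unit instance with $\min_jc_j=\lambda$,*
$$\mathbb E[\mathrm{ALG}]\le\frac{13(I+1)}{K}\,\mathrm{OPT}.$$

Thus, with no lower bound on the mean costs, no fixed number of time-based batches beats a random guess by more than a constant factor.

**Corollary 1.** *Let $K\ge27$ and $B\ge K^2$.*

*(a) The least number of batches that guarantees regret at most $\lambda^{-1}\sqrt{KB}\,\ln^3B$ is $\Theta(\ln\ln B+\Lambda)$ for time-based policies and $\Theta(\ln\ln B)$ for budget-based policies.*

*(b) The least number of batches that guarantees half of OPT on all instances with $\rho_*\ge1$ is $\Theta(1+\Lambda)$ for time-based policies, $\Theta(\min\{K,1+\Lambda\})$ for interruptible policies, and at most $2$ for budget-based policies.*

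**Comparison with Work on Limited Adaptivity.** In ordinary bandits with horizon $T$, two batches give sublinear regret and $\Theta(\ln\ln T)$ give near-minimax regret (Perchet et al., 2016; Gao et al., 2019). Theorem 2 transfers these rates, with $B$ in place of $T$. Simchi-Levi, Xu and Zhao (2019) obtain a $\Theta(\ln\ln T)$ switching complexity for bandits with knapsacks, assuming that budgets are at least a constant fraction of the horizon.

Our process lasts up to about $B/\lambda$ rounds, so these results suggest that $\ln\ln(B/\lambda)$ batches should suffice. Theorems 1 and 3, which are our main results, show that the true dependence on $\lambda$ is exponentially larger.

## 4. Main Algorithms

Both upper bounds use batched successive elimination (Gao et al., 2019). Put $\ell=12\ln B$. Choose $r\ge1$ so that (2) has $t_M\ge b$, taking $\mu=\lambda$ in the time-based version and $\mu=1$ in the budget-based version. Within the algorithm, $n_j$, $S_j$ and $W_j$ denote the current number of pulls, total cost and total reward of arm $j$.

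**Algorithm 1: Batched elimination for BMAB-VC.** All arms start active. For $k=1,\dots,M-1$, perform the following steps.

1. Schedule each active arm $j$.
   - *Time-based version.* If $k=1$, pull it $\lceil r\rceil$ times. Otherwise, let $\underline x_j=\max\{t_{k-1},S_j/2-\ell\}$ and raise its count to $\max\{n_j,\lceil n_jt_k/\underline x_j\rceil\}$.
   - *Budget-based version.* If $S_j<t_k$, issue the instruction $(j,t_k-S_j)$.
2. After the batch, let $\sigma$ be the smallest $S_j$ among active arms. If $\sigma\ge256\ell$, put $\eta=8\sqrt{\ell/\sigma}$ and deactivate every $j$ with
$$(1+\eta)(1+W_j/S_j)<(1-\eta)\max_{i\text{ active}}(1+W_i/S_i).$$

In batch $M$, pull any one active arm until the process ends.

**Remark.** If costs are fixed and known, every instruction $(j,y)$ translates into a pull count. The separation in this paper is therefore specific to variable costs.

## 5. Regret Analysis of the Algorithms

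We view each arm as a *tape* of i.i.d. outcomes, read in order. Let $S_j(n)$ and $W_j(n)$ be the sums of its first $n$ costs and rewards. The clean event $\mathsf{CE}$ states that, for all $j$ and $n$ with $x=nc_j\le4B$,
$$|S_j(n)-x|\le\sqrt{\ell x}+\ell,\qquad|W_j(n)-\rho_jx|\le(1+\rho_j)(\sqrt{\ell x}+\ell).$$

**Lemma 3.** $\Pr[\neg\mathsf{CE}]\le36/B^2$.

*Proof.* The cost, and the reward divided by $1+\rho_j$, lie in $[0,1]$ and have mean and variance at most $c_j$. Put $y=4\ln B$. For fixed $n$, Bernstein's inequality bounds the deviation of either sum by $\sqrt{2xy}+y$, except with probability $2B^{-4}$.

Apply this to the positive multiples $n$ of $\lfloor1/c_j\rfloor$ with $nc_j\le4B+1$. There are at most $9B$ per arm, so the total failure probability is at most $36/B^2$. Between consecutive multiples, the sums are monotone and their means change by at most $1$. Every deviation is therefore at most $\sqrt{2(x+1)y}+y+1\le\sqrt{\ell x}+\ell$. □

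**Lemma 4.** *On every instance with a non-optimal arm, both versions of Algorithm 1 satisfy*
$$R=O\big(rK(1+\rho_*)^{1+p}d^{-p}\ln^2B\big).$$

*Proof.* Assume $\mathsf{CE}$ and write $x_j=n_jc_j$. As long as $x_j\le4B$,
$$x_j\le2S_j+4\ell,\qquad S_j\le2x_j+2\ell.\tag{3}$$
Before each pull $S_j\le B$, and a pull adds at most $1$ to $x_j$. Hence $x_j\le2B+4\ell+1\le4B$ throughout.

*Each completed batch reaches its target.* In the time-based version, every active arm has $x_j\ge t_k$ after batch $k$. For $k=1$, this follows from $c_j\ge\lambda$. For $k>1$, induction and (3) give $\underline x_j\le x_j$ before the batch, so the new value is at least $x_jt_k/\underline x_j\ge t_k$. In the budget-based version, $S_j\ge t_k$. In both versions,
$$t_k\le2\sigma+4\ell.\tag{4}$$

*Elimination is correct.* If $S_j\ge\ell$, then $x_j\le6S_j$, and so
$$|W_j-\rho_jS_j|\le2(1+\rho_j)(\sqrt{\ell x_j}+\ell)\le8(1+\rho_j)\sqrt{\ell S_j}.$$
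Whenever the test in step 2 is run, $1+W_j/S_j$ thus lies between $(1-\eta)(1+\rho_j)$ and $(1+\eta)(1+\rho_j)$. Optimal arms survive, and every survivor satisfies $(1+\eta)^2(1+\rho_j)\ge(1-\eta)^2(1+\rho_*)$.

For a non-optimal arm put $\delta_j=d_j/(1+\rho_*)\le1$. If it survives the test, then $\delta_j\le4\eta$, that is, $\sigma\le1024\ell/\delta_j^2$. The last inequality also holds when no test is run. By (4) and $t_0\le1$,
$$j\text{ is active in batch }k\quad\Longrightarrow\quad t_{k-1}\le w_j:=2052\,\ell/\delta_j^2.\tag{5}$$

*No batch overspends.* In the time-based version, (3) gives $x_j\le4\underline x_j+8\ell$ before batch $k\ge2$. If the batch raises $x_j$, its new value is at most
$$x_jt_k/\underline x_j+1\le4t_k+8\ell\,t_k/t_{k-1}+1\le13\ell rw_j^\theta,$$
by (2) and (5). The same bound holds after the first batch. By (3), the first $M-1$ batches spend at most $28\ell rw_j^\theta$ in total on arm $j$. In the budget-based version, they spend at most $rw_j^\theta+1$. If the last batch uses arm $j$, it spends at most $B+1\le2Kt_M\le2Krw_j^\theta$.

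Finally, since $2\theta=1+p$,
$$d_jw_j^\theta\le2052\,\ell\,(1+\rho_*)^{1+p}d^{-p}.$$
Summing over arms bounds the contribution of $\mathsf{CE}$ to $G$. The complement contributes at most $36\rho_*(B+1)/B^2$. Lemma 1 completes the proof. □

*Proof of the upper bounds in Theorems 1 and 2.* Apply Lemma 4 with $r=\Phi_M(\mu)$, and use $1+\rho_*\le2/\lambda$. If $\Phi_M(\mu)=b$, use instead $R\le(B+1)/\lambda$ and $\lambda d\le1$. The budget-based version never uses $\lambda$. □

## 6. Lower Bounds for Time-based and Budget-based Batches

Fix an $M$-batch policy of either kind with factor $r$. All instances in the proof are unit instances.

We may assume $r\ge1$ at the price of a constant. To see this, give one random arm mean cost $\lambda$ and all others cost $1$. The policy makes at least $(K-1)/2$ wrong pulls in expectation. Lemma 1 and (1) then give $r\ge(1-\lambda)^2/4>1/6$.

### 6.1 Reduction to a Fixed Horizon

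We treat both kinds of policy together by defining *steps*.

- For a time-based policy, a step is one pull, and $\mu=\lambda$. A step on arm $j$ has loss $c_j-c_*$.
- For a budget-based policy, a step is a run of pulls of one arm that ends with its next unit cost, and $\mu=1$. Its outcome is the length of the run, and its loss is $1-c_*/c_j$. An instruction $(j,y)$ consists of exactly $\lceil y\rceil$ steps.

In both cases, a batch is a list of steps fixed at its start, and a step on arm $j$ loses at least $\mu(1-c_*/c_j)$. In this section, tapes list the outcomes of steps.

Run the policy for $N=\lfloor B/(8\mu)\rfloor$ steps. If the budget runs out earlier, ignore this: finish the current list and then pull arm $1$. Let $D$ be the total loss. Note that $B/10\le\mu N\le B/8$.

**Lemma 5.** *Suppose that $c_*\le2\lambda$ and that every non-optimal arm has $1-c_*/c_j\ge\kappa$, where $0<\kappa\le1$. Then*
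$$\mathbb E[\min\{D,B\}]\le13rK\kappa^{-p}.$$

*Proof.* If all arms are optimal, then $D=0$. Otherwise $\lambda d\ge\kappa/2$, so (1) gives $c_*R\le4rK\kappa^{-p}$. By Lemma 1 and Wald's identity, $c_*R$ is the expected loss up to round $\tau$. A budget-based policy makes $B+1>N$ steps by then, which settles that case.

For a time-based policy, generate the cost in round $t$ as $\mathbf 1\{U_t\le c_{j(t)}\}$, where $j(t)$ is the arm pulled and the $U_t$ are i.i.d. uniform on $[0,1]$. Let
$$X=\#\{t\le\tau:c_*<U_t\le c_{j(t)}\},\qquad Y=\#\{t\le N:U_t\le c_*\}.$$
Then $\mathbb E[X]=c_*R$, and $Y$ is binomial with mean at most $B/4$. If $\tau<N$, then $X+Y>B$. The Markov and Chernoff inequalities give $\Pr[\tau<N]\le2c_*R/B+e^{-B/12}$. Hence
$$\mathbb E[\min\{D,B\}]\le c_*R+B\Pr[\tau<N]\le3c_*R+1\le13rK\kappa^{-p}.\qquad□$$

Among the $N$ steps, let $n_{j,k}$ count those on arm $j$ in the first $k$ batches. Put $T_k=\sum_jn_{j,k}$, so that $T_0=0$ and $T_M=N$. The numbers $n_{j,k}$ are determined before any outcome of batch $k$ is seen.

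### 6.2 Traps

Put $g=10^7r\ln^2B$. We assume
$$22g<\Phi_M(\mu)\tag{6}$$
and derive a contradiction. In particular, $g<b$.

For a time-based policy, let $m$ be the largest integer in $[0,M-1]$ with $(eg)^m/g\le1/(8\lambda)$. For a budget-based policy, let $m=0$. Put $u=(eg)^m$.

We draw a random instance. A *base arm* has mean cost $2\lambda$. If $m=0$, all arms are base arms. Otherwise, each arm is independently a trap with probability $1/100$ and a base arm with the remaining probability. A trap has mean cost $1/(2z)\ge4\lambda$, where $\ln z$ is drawn independently and uniformly from $[0,\ln(u/g)]$.

Write $\mathbb P$ for the joint law of the instance and the run. Let $\mathcal G$ be the event that at most $K/10$ arms are traps. Markov's inequality gives $\mathbb P(\mathcal G)\ge0.9$. Let $\mathcal E_k(s)$ be the event that at most $K/10$ base arms have $\mu n_{j,k}>s$.

**Lemma 6.** $\mathbb P(\mathcal G\cap\mathcal E_m(\mu u))\ge0.8$.

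*Proof.* The claim is immediate for $m=0$, so let $m\ge1$. Fix an arm $j$. Let $\mathbb P_{j,0}$ be the law given that $j$ is a base arm, and $\mathbb P_{j,z}$ the law given that it is a trap of scale $z$. Let $Z_j$ be the event that some other arm is a base arm. Define
$$A_{j,z}=Z_j\cap\{n_{j,k-1}\le z\text{ and }n_{j,k}\ge gz\text{ for some }1\le k\le m\}.$$

*Fast growth jumps over many scales.* Suppose that $Z_j$ holds and $n_{j,m}>u$. For $z\in[1,u/g]$, take the first $k$ with $n_{j,k}>z$. The event $A_{j,z}$ fails only if $n_{j,k}<gz$. This forces $k\le m-1$ and $z\in(n_{j,k}/g,n_{j,k})$.

The excluded values of $\ln z$ thus have measure at most $(m-1)\ln g$, within an interval of length $m+(m-1)\ln g$. So $A_{j,z}$ holds for at least a $1/\ln(eg)$ fraction of the scales.

*A trap is hard to see before the jump.* The event $A_{j,z}$ depends on the tape of $j$ only through its first $\lfloor z\rfloor$ entries. The likelihood ratio of a trap against a base arm is at least $1$ for a unit cost and at least $1-1/(2z)$ for a zero cost. Therefore
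$$\mathbb P_{j,z}(A_{j,z})\ge\tfrac12\,\mathbb P_{j,0}(A_{j,z}).$$

*A jump on a trap is costly.* If $j$ is a trap of scale $z$ and $A_{j,z}$ holds, then $c_*=2\lambda$, and the loss on $j$ is at least $gz(1/(2z)-2\lambda)\ge g/4$. Let $F$ count the arms with loss at least $g/4$, and set $F=0$ if there is no base arm. Since $Kg\le B$, we have $gF/4\le\min\{D,B\}$. Applying Lemma 5 with $\kappa=1/2$ to each instance that has a base arm gives $\mathbb E[F]\le104rK/g$.

On $\mathcal G$ there are at least two base arms, so every $Z_j$ holds. Averaging over $z$ and combining the three observations, we obtain
$$\frac{104rK}{g}\ge\mathbb E[F]\ge\frac{1}{200\ln(eg)}\sum_j\mathbb P_{j,0}(Z_j,\ n_{j,m}>u)\ge\frac{K\,\mathbb P(\mathcal G\setminus\mathcal E_m(\mu u))}{2000\ln(eg)}.$$
Since $\ln(eg)\le2\ln B$, the choice of $g$ makes the last probability at most $0.1$. □

### 6.3 Needles

The next lemma adapts the change of measure of Gao et al. (2019) to this random instance.

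**Lemma 7.** *Let $s\ge1$, $0<s'\le b$ and $0\le k\le k'\le\min\{k+1,M\}$. Then*
$$\mathbb P\big(\mathcal G\cap\mathcal E_k(s)\cap\{\mu T_{k'}\ge Ks'/10\}\big)\le300\sqrt{rs^\theta/s'}.$$

*Proof.* Put $\Delta=1/(2\sqrt s)$, $a=2\lambda$ and $a'=a(1-\Delta)\ge\lambda$. As before, $\mathbb P_{j,0}$ is the law given that $j$ is a base arm. Let $\mathbb P'_j$ be the law in which arm $j$ has mean cost $a'$ and the other arms are drawn as before. Define
$$A_j=\{\mu n_{j,k}\le s,\ \ \mu(T_{k'}-n_{j,k'})\ge Ks'/20\}.$$

Under $\mathbb P'_j$, every other arm $i$ has $1-c_*/c_i\ge\Delta$. On $A_j$ we thus have $\min\{D,B\}\ge\Delta Ks'/20$. Lemma 5 gives
$$\mathbb P'_j(A_j)\le260\,r\Delta^{-1-p}/s'\le1040\,rs^\theta/s'.$$

The outcome of one step is Bernoulli for time-based policies and geometric for budget-based policies. The $\chi^2$-divergence of its law with parameter $a$ from its law with parameter $a'$ is, respectively,
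$$\frac{(a-a')^2}{a'(1-a')}\le8\lambda\Delta^2\qquad\text{and}\qquad\frac{\Delta^2}{(1-\Delta)(1+\Delta-a)}\le2\Delta^2.$$
In both cases it is at most $8\mu\Delta^2$.

Because $k'\le k+1$, the event $A_j$ depends on the tape of $j$ only through its first $\lfloor s/\mu\rfloor$ entries. By Cauchy–Schwarz,
$$\mathbb P_{j,0}(A_j)^2\le(1+8\mu\Delta^2)^{s/\mu}\,\mathbb P'_j(A_j)\le1040\,e^2rs^\theta/s'.$$

On the event in the statement, at least $0.8K$ base arms have $\mu n_{j,k}\le s$. At most one arm has $n_{j,k'}>T_{k'}/2$. So $A_j$ holds for at least $0.8K-1\ge0.3K$ base arms. The event therefore has probability at most $\sum_j\mathbb P_{j,0}(A_j)/(0.3K)$, which gives the claim. □

*Proof of the lower bounds in Theorems 1 and 2.* Define $s_m=\max\{1,\mu u\}$ and $s_k=gs_{k-1}^\theta$ for $m<k\le M$.

*First, $s_M<b$.* If $\mu u\le1/22$, then the policy is time-based and $eu\le1/(8\lambda)$. The maximality of $m$ forces $m=M-1$, so $s_M=g<b$.

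Suppose instead that $\mu u>1/22$. Let $t_k$ be the sequence (2) with $22g$ in place of $r$. By (6), $t_M<b$. For $k<m$ we have $\mu(eg)^k\le1$, so induction gives $t_m\ge\mu u$. Consequently,
$$t_{m+1}\ge22g\min\{\mu u,(\mu u)^\theta\}\ge s_{m+1}.$$
All $s_k$ are at least $1$, so a further induction gives $s_M\le t_M<b$.

*Second, $M-m\le\ln B$.* Apply Lemma 7 with $k=k'=M$, $s=2b$ and $s'=b$. Since $B/10\le\mu T_M\le B/8$, its event is just $\mathcal G$. Thus $0.9\le300\sqrt{2rb^{\theta-1}}$, which implies $g\ge eb^{1-\theta}$.

If $s_{k-1}\ge b$, it follows that $s_k\ge b$. If $s_{k-1}<b$, it follows that $s_k\ge es_{k-1}$. Since $s_M<b$, every $s_k$ is below $b$, and $e^{M-m}\le s_M<B$.

*Finally, some batch is too long.* For $m<k\le M$, put
$$H_k=\mathcal G\cap\mathcal E_{k-1}(s_{k-1})\cap\{\mu T_k\ge Ks_k/10\}.$$
If $\mu T_k<Ks_k/10$, then $\mathcal E_k(s_k)$ holds. Moreover, $\mu T_M\ge B/10>Ks_M/10$. Hence the events $H_k$ cover $\mathcal G\cap\mathcal E_m(s_m)$. Lemmas 6 and 7 now give
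$$0.8\le(M-m)\cdot300\sqrt{r/g}\le300/\sqrt{10^7},$$
which is false. So (6) fails, and $r\ge\Phi_M(\mu)/(22\cdot10^7\ln^2B)$. □

**Remark.** Xu and Xu (2025) assume that $\min_jc_j$ equals $\lambda$ exactly. For $K\ge3$, our lower bounds also hold under that promise. Add an arm with fixed cost $\lambda$ and zero reward to an instance with $K-1$ arms. This leaves $d$ unchanged and does not lower OPT. A policy for the enlarged instance yields one for the original instance by simulating the extra arm, with no more batches and no less reward.

## 7. Lower Bound for Interruptible Batches

We now prove Theorem 3. Put $L=2M$ and $q_i=B^{4i}$. An arm of *level* $i\in\{1,\dots,L+1\}$ has unit rewards and Bernoulli costs of mean $B^{-2}/q_{i-1}$. Draw the levels independently, giving probability $1/2$ to level $L+1$ and $1/(2L)$ to each other level. The hard instance replaces one uniformly random arm by a *special arm* of mean cost $\lambda$. Every other arm has mean cost at least $B^{-4L-2}\ge B\lambda$.

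A tape of level $i\le L$ is *regular* if its first $q_{i-1}$ costs are zero and its first $q_i$ costs sum to more than $B$. A tape of level $L+1$, or of the special arm, is regular if its first $q_L$ costs are zero. For $i\le L$, the sum of the first $q_i$ costs has mean $B^2$. By the Markov and Chebyshev inequalities, any tape is therefore irregular with probability at most $B^{-2}+(B-1)^{-2}\le3B^{-2}$.

Keep the law of the levels, but draw each tape conditionally on being regular. This changes the probability of any event by at most $3K/B^2\le3/K$. Let $\mathbb Q$ be the resulting law when there is no special arm. An arm *finishes* if it is pulled at least $q_L$ times by round $\tau$.

**Lemma 8.** *Under $\mathbb Q$, the expected number of finishing arms is at most $4(I+1)$.*

*Proof.* At the start of a batch, call $(j,i)$, with $1\le i\le L$, a *planned jump* if arm $j$ has been pulled at most $q_{i-1}$ times and the list contains its $q_i$-th pull overall. Order the planned jumps by the positions of these pulls. A jump is *made* if that pull is executed in this batch. It is *blocked* if the level of $j$ is at most $i$.

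The process ends no later than the pull that completes a blocked jump. A batch with a blocked planned jump must therefore be abandoned or be the one in which the process ends. There are at most $I+1$ such batches.

In each batch, inspect the planned jumps in order, stopping after the first blocked one. Every jump that is made is inspected. We claim that an inspected jump $(j,i)$ is blocked with conditional probability at least $1/(2L)$, given the policy's random seed, the history before the batch, and the earlier inspections in this batch.

The conditioning concerns arm $j$ in only two ways. It fixes at most $q_{i-1}$ initial tape entries, and it may state that the level exceeds some $i'<i$. All regular tapes of levels $i,\dots,L+1$ begin with $q_{i-1}$ zeros, so the conditioning does not distinguish these levels. Given that the level is at least $i$, it therefore equals $i$ with probability at least $1/(2L)$. If the level is below $i$, the jump is blocked anyway. This proves the claim.

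Summing over inspections and batches, the expected number of inspected jumps is at most $2L(I+1)$.

A finishing arm $j$ makes the jump $(j,i)$ unless its count at the start of some batch lies in $(q_{i-1},q_i)$. These intervals are disjoint, so it makes at least $L-M=L/2$ jumps. The lemma follows. □

*Proof of Theorem 3.* Whether an arm finishes depends on its own tape only through the first $q_L$ entries. With regular tapes, a special arm at position $j$ thus finishes with probability
$$\mathbb Q(j\text{ finishes}\mid j\text{ has level }L+1)\le2\,\mathbb Q(j\text{ finishes}).$$
Average over $j$, apply Lemma 8, and return to unconditioned tapes. The special arm then finishes with probability $\pi\le(8(I+1)+3)/K$.

After its first $q_L$ pulls, the special arm incurs at most $B+1$ further unit costs. Its expected number of pulls is therefore at most $q_L+\pi(B+1)/\lambda$. By Wald's identity, the other arms receive at most $(B+1)/(B\lambda)$ pulls in expectation. Since $q_L\le B^{-3}/\lambda$ and $B>K$,
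$$\mathbb E[\tau]\le\frac{B+1}{\lambda}\cdot\frac{8(I+1)+5}{K}\le\frac{B+1}{\lambda}\cdot\frac{13(I+1)}{K}.$$
Some instance in the support satisfies the same bound. On it, $\mathbb E[\mathrm{ALG}]=\mathbb E[\tau]-1$ and $\mathrm{OPT}=(B+1)/\lambda-1$. This proves the theorem if $13(I+1)\le K$, and otherwise the claim is trivial. □

*Proof of Corollary 1.* Take $p=0$, and note that $\ln b\ge\frac12\ln B$.

(a) With $r=2\sqrt b$, the sequence (2) climbs from $\lambda$ to $1$ in $O(1+\Lambda)$ steps. After $i$ further steps it is at least $(4b)^{1-2^{-i}}$, which reaches $b$ for some $i=O(\ln\ln B)$. Lemma 4 gives both upper bounds.

Conversely, by Theorems 1 and 2, the stated guarantee implies $\Phi_M(\mu)\le r:=C_0\sqrt b\,\ln^5B<b$. For this $r$,
$$b\le t_M\le\min\{\mu r^M,\ r^{2-2^{1-M}}\}.$$
The second term forces $M=\Omega(\ln\ln B)$. For $\mu=\lambda$, the first forces $M\ge\Lambda$.

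(b) With $r=b^{2/3}$ and $\rho_*\ge1$, Lemma 4 gives regret $O(\rho_*Bb^{-1/3}\ln^2B)$. This is less than half of $\mathrm{OPT}\ge(B-1)\rho_*$ for large $B$. The algorithm uses two budget-based batches or $O(1+\Lambda)$ time-based batches. An interruptible policy can also run the budget-based version in $K+1$ batches, using one abandoned list for each instruction of the first batch.

Conversely, by Theorem 3, guaranteeing half of OPT requires $8M+3>\Lambda$ or $26(I+1)\ge K$. For a time-based policy, the second alternative is impossible because $I=0$ and $K\ge27$. For an interruptible policy, it gives $M\ge I+1\ge K/26$. □

## 8. Other Related Work

Budgeted bandits without batch constraints are well studied. Badanidiyuru et al. (2018) give worst-case bounds for general knapsack constraints. Watanabe et al. (2017) and Cayci et al. (2020) give instance-dependent upper and lower bounds. Xia et al. (2015) and Heyden et al. (2023) give policies that do not need $\lambda$.

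For limited adaptivity, the $\ln\ln T$ upper bound goes back to Cesa-Bianchi et al. (2013). Simchi-Levi and Xu (2019) obtain worst-case rates of the form in Theorem 2 under switching constraints. Huang et al. (2026) prove a batch lower bound that grows with $K$ under a memory constraint. Corollary 1(b) obtains such growth with unlimited memory.

Two further ingredients are classical. Sampling until a prescribed total is reached is inverse sampling (Haldane, 1945; Dagum et al., 2000). Averaging over a logarithmic scale is familiar from online bidding (Chrobak et al., 2008).

## 9. Conclusion and Future Directions

We determined the optimal regret of time-based and budget-based $M$-batch policies for BMAB-VC, up to powers of $\ln B$. Both are governed by the recursion (2), which starts at $\lambda$ for the former and at $1$ for the latter. For very small $\lambda$, time-based policies do no better than guessing, up to a constant, and a constant fraction of OPT requires $\Omega(K)$ interruptions.

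The factors of $\ln^2B$ in Theorems 1 and 2 remain to be closed. For interruptible policies, we determined the number of batches needed to earn half of OPT, but their optimal regret for every $M$ remains open.
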